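# The Critical Window for Low-Rank Spectral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When spectral learning of a hidden Markov model (HMM) is run below the true rank, small omitted singular values need not imply small errors. A common remedy is to collect statistics over windows of several observations. We ask how long the window must be before the omitted singular values can be trusted for every HMM with $m$ states. Full-rank learning needs a window of length $m-1$. We show that low-rank learning has a different, sharp threshold, $m\coth(H_2/4)$, where $H_2$ is the collision entropy rate of the observations. If the window is longer by any constant factor, the squared prediction error, summed over all sequences of all lengths, is at most $1+e^{-\Omega(m)}$ times the sum of the squared omitted singular values. This requires no stationarity, conditioning, or singular value gap. If the window is shorter by any constant factor, the omitted singular values can be arbitrarily small while the predicted probabilities diverge, even for stationary HMMs. The main tool is a Bernstein-type inequality for weighted automata whose constant is linear in the number of states.

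## 1 INTRODUCTION

Spectral algorithms learn a sequence model from the singular value decomposition of a matrix of joint probabilities of pasts and futures [Hsu et al., 2012]. Usually only the top $k$ singular vectors are kept, and the remaining singular values are read as an estimate of what was lost.

Kulesza et al. [2014] showed that this reading can be arbitrarily wrong. They also proved an error bound for stationary HMMs with a well-conditioned observation matrix. They suggested that grouping consecutive observations might remove the need for good conditioning, and left this open. Kulesza et al. [2015] later bounded a weighted squared loss by the omitted singular values, in the limit where the pasts and futures exhaust all finite sequences. Balle et al. [2019] proved a bound of the same kind for weighted automata, again using the infinite Hankel matrix.

So a window of length one can mislead, and an infinite window does not. Where does the change happen? Convergence to the infinite matrix does not answer this question. The singular values of an $m$-state HMM can be arbitrarily small, so an additive error that vanishes with the window length can still swamp them. A natural guess is $m-1$, the length at which the matrix is guaranteed to reach its final rank [Carlyle and Paz, 1971]. For generic HMMs that rank is reached much sooner [Huang et al., 2016].

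We show that this guess is wrong. Among HMMs with $m$ states and collision entropy rate at least $H_2$, the critical window length is

$$
(1+o(1))\,m\coth(H_2/4).
$$

At one bit per symbol this is about $5.83\,m$. As the window crosses this length, the worst-case ratio of squared error to omitted squared singular values falls from infinity to at most $1+o(1)$. To our knowledge, neither the threshold nor a finite window giving such a guarantee for all of these HMMs was previously known.

We first construct the failures below the threshold. They include cases in which the singular values understate the error of every rank-$k$ model, however it is trained. We then prove the matching error bound.

## 2 BACKGROUND

Consider an HMM with $m$ states, $n$ symbols, initial distribution $\pi$, column-stochastic transition matrix $T$, and observation matrix $O$. Let $A_x=T\operatorname{diag}(O_{x\cdot})$. The probability that the observations begin with the word $w=x_1\cdots x_t$ is $\Pr(w)=\mathbf 1^\top A_{x_t}\cdots A_{x_1}\pi$. We write $\varnothing$ for the empty word.

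The *collision radius* of the process is

$$
\limsup_{t\to\infty}\Big(\sum_{|w|=t}\Pr(w)^2\Big)^{1/(2t)}=e^{-H_2/2},
$$

where $H_2$ is the Rényi entropy rate of order two, in nats. Throughout, $\rho\in(0,1)$ is an upper bound on this radius, and

$$
\kappa(r)=\frac{1+r}{1-r},\qquad \kappa=\kappa(\rho).
$$

Thus $\kappa=\coth(H_2/4)$ when $\rho=e^{-H_2/2}$. Processes of zero entropy are handled by discounting in Section 4.

The statistics with *window* $L$ are indexed by all tests $\tau$ and histories $h$ of length at most $L$:

$$
[P_1]_\tau=\Pr(\tau),\qquad [P_{21}]_{\tau h}=\Pr(h\tau),\qquad [P_{3x1}]_{\tau h}=\Pr(hx\tau).
$$

Like Kulesza et al. [2014], we take these statistics to be exact. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P_{21}$, and let $U$ hold its top $k\le\operatorname{rank}P_{21}$ left singular vectors. The rank-$k$ spectral model is

$$
b_1=U^\top P_1,\qquad b_\infty^\top=P_1^\top(U^\top P_{21})^+,\qquad B_x=U^\top P_{3x1}(U^\top P_{21})^+. \tag{1}
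$$

It predicts $\widehat{\Pr}(w)=b_\infty^\top B_{x_t}\cdots B_{x_1}b_1$. Its *loss* is

$$
\mathcal L=\sum_w\big(\widehat{\Pr}(w)-\Pr(w)\big)^2,
$$

where the sum runs over all finite words.

A *rank-$k$ model* is any predictor of this product form with $k\times k$ matrices. Its version of $P_{21}$ has rank at most $k$, and each word occupies at most $L+1$ entries. By the Eckart–Young theorem, its loss $\mathcal L'$ satisfies

$$
\sum_{i>k}\sigma_i^2\le (L+1)\,\mathcal L'. \tag{2}
$$

It is convenient to regard states as functions on words. Define

$$
f_h(\tau)=\Pr(h\tau),\qquad (S_wf)(\tau)=f(w\tau),\qquad \mathcal V=\operatorname{span}_h f_h .
$$

Then $\dim\mathcal V\le m$ and $S_xf_h=f_{hx}$. Write $\|f\|^2=\sum_\tau f(\tau)^2$ and $\|f\|_L^2=\sum_{|\tau|\le L}f(\tau)^2$. The latter defines a norm on $\mathcal V$ whenever $L\ge m-1$, because the subspaces of functions vanishing on all words shorter than $\ell$ decrease strictly with $\ell$ until they reach zero.

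Suppose $\|\cdot\|_L$ is a norm on $\mathcal V$. Let $V$ hold the right singular vectors corresponding to $U$, and put $u_i=\sigma_i^{-1}\sum_hV_{hi}f_h$. On the window, $u_i$ agrees with column $i$ of $U$, and $S_xu_i$ agrees with column $i$ of $P_{3x1}(U^\top P_{21})^+$. Let $M$ be the $\|\cdot\|_L$-orthogonal projection of $\mathcal V$ onto the span of $u_1,\dots,u_k$. In this basis, $b_1$, $B_x$ and $b_\infty^\top$ represent $Mf_\varnothing$, $MS_x$ and evaluation at $\varnothing$. Hence

$$
\widehat{\Pr}(x_1\cdots x_t)=\big(MS_{x_t}\cdots MS_{x_1}Mf_\varnothing\big)(\varnothing). \tag{3}
$$

This is the windowed form of Lemma 1 of Kulesza et al. [2014].

## 3 CHALLENGES FOR WINDOWED STATISTICS

### 3.1 Restricting to Blocks of One Length

Our statistics include all words of length *at most* $L$. A variant of the dummy-state example of Kulesza et al. [2014] shows why the shorter words matter.

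**First example.** Let $T=I$ and $\pi=(1-\delta,\delta)$, with $0<\delta<1/3$. The first state emits uniformly from four symbols, and the second from two other symbols. If we use only blocks of length exactly $L$, the nonzero singular values are $(1-\delta)4^{-L}$ and $\delta2^{-L}$.

For $L=1$, the rank-one model keeps the first state and has $L_1$ error $\delta$ at every sequence length. Once $2^{-L}<\delta$, it keeps the second state instead. Then $B_x=0$ for the four common symbols, and the error is at least $1-\delta$. Yet both $\sigma_2$ and $\sigma_2/\sigma_1$ tend to zero as $L$ grows.

From now on we keep all words of length at most $L$.

### 3.2 Restricting the Window Length

Even these statistics can mislead when $L$ falls short of $\kappa m$.

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\delta>0$. There are an alphabet size $n$ and a constant $c>0$ such that the following holds for all sufficiently large $L$. Among stationary HMMs with $\pi>0$, collision radius at most $\rho$, and at most $(1+\delta)L/\kappa$ states:*

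*(a) there are HMMs with $\sigma_5$ arbitrarily small whose rank-four spectral model has $\sup_w|\widehat{\Pr}(w)|=\infty$;*

*(b) there are an HMM and a rank $k$ for which every rank-$k$ model has loss at least $e^{cL}\sum_{i>k}\sigma_i^2>0$.*

Both parts use one family of HMMs, which plants a chosen scalar sequence in $P_{21}$. Choose $0<r<\lambda<\rho$ and $\delta_0\in(0,1)$ such that

$$
\frac{1+\delta_0}{\kappa(r)}<\min\Big\{1,\frac{1+\delta}{\kappa}\Big\},
\qquad\text{and set}\qquad
d=\Big\lfloor\frac{(1+\delta_0)L}{\kappa(r)}\Big\rfloor .
$$

The HMM will have $m=d+5$ states. For large $L$, this meets the bound in the theorem and satisfies $m\le L$. Constants below do not depend on $L$.

**The construction.** Let $g(0)=0$ and $g(\ell)=p(\ell)r^\ell$ for $\ell\ge1$, where $p$ is any real polynomial of degree less than $d$. Define a $(d+1)\times(d+1)$ matrix

$$
T_0=rI+\frac{\lambda-r}{d+1}\mathbf 1\mathbf 1^\top+N .
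$$

Here $N\mathbf 1=N^\top\mathbf 1=0$, the restriction of $N$ to $\mathbf 1^\perp$ is nilpotent with a single Jordan block, and $N$ is small enough that $T_0$ has positive entries. Since $T_0=rI+N$ on $\mathbf 1^\perp$, we can choose $\alpha,\beta\perp\mathbf 1$ with $\alpha^\top T_0^{\ell-1}\beta=g(\ell)$ for all $\ell\ge1$.

For a sufficiently small $\xi>0$, use three groups of states.

- Two *opening* states have signs $s=\pm1$. State $s$ emits $\mathsf o_{s,a}$, with $a$ uniform in $\{1,\dots,\nu\}$. It then enters the waiting group with distribution $\mathbf 1/(d+1)+\xi s\beta$.
- The $d+1$ *waiting* states emit $0$ and move among themselves according to $T_0$. Waiting state $i$ moves to closing state $s'$ with probability $(1-\lambda+\xi s'\alpha_i)/2$.
- Two *closing* states have signs $s'=\pm1$. State $s'$ emits $\mathsf c_{s'}$ and moves to a uniformly random opening state.

We start from the stationary distribution. It is uniform within each group, with group masses proportional to $1$, $(1-\lambda)^{-1}$ and $1$.

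The output consists of independent rounds $\mathsf o_{s,a}0^\ell\mathsf c_{s'}$ with $\ell\ge1$. Each has probability

$$
\frac1{4\nu}\Big((1-\lambda)\lambda^{\ell-1}+\xi^2ss'g(\ell)\Big)\le\frac{\lambda^{\ell-1}}{2\nu}.
$$

The sum over rounds of the squared probability, weighted by $\rho^{-2(\ell+2)}$, is at most $\rho^{-6}/(\nu(1-\lambda^2/\rho^2))$. Fix $\nu$ to make this at most $1/2$. Every possible word consists of complete rounds and at most two incomplete ones, and an incomplete round with $\ell$ zeros contributes a factor of at most $\lambda^{\ell-1}$ to its probability. Summing geometric series gives

$$
\sum_w\rho^{-2|w|}\Pr(w)^2=O(1), \tag{4}
$$

uniformly in $g$ and $\xi$. In particular, the collision radius is at most $\rho$.

Let $\mathcal V^{\rm ev}$ be spanned by the three word-probability functions obtained by starting uniformly in each group. Let $\psi$ be the function for the opening group. Then $f_h=f_h^{\rm ev}+f_h^{\rm od}$, where $f_h^{\rm ev}\in\mathcal V^{\rm ev}$ and $f_h^{\rm od}(\tau)$ vanishes except in the following case:

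$$
h=h'\mathsf o_{s,a}0^j,\quad \tau=0^i\mathsf c_{s'}\tau',\qquad
f_h^{\rm od}(\tau)=\tfrac12\xi^2ss'\Pr(h'\mathsf o_{+,1})\,g(i+j)\,\psi(\tau'). \tag{5}
$$

Flipping either $s$ or $s'$ preserves the even part and negates the odd part. So $P_{21}=P^{\rm ev}+P^{\rm od}$, and the two terms have orthogonal column spaces and orthogonal row spaces.

The matrix $P^{\rm ev}$ has rank three. Its submatrix on the histories $\mathsf c_+,\mathsf o_{+,1},\mathsf o_{+,1}0$ and the tests $\mathsf o_{+,1},0,\mathsf c_+$ is triangular, nonsingular and independent of $\xi$. For small $\xi$, the three largest singular values of $P_{21}$ therefore come from $P^{\rm ev}$.

By (5), up to isometries and a scalar factor $\Theta(\xi^2)$, the matrix $P^{\rm od}$ equals

$$
\operatorname{diag}(\omega)^{1/2}\,G_L\,\operatorname{diag}(\omega')^{1/2},\qquad G_L=[g(i+j)]_{0\le i,j<L}. \tag{6}
$$

The weights are

$$
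\omega_i\propto\sum_{|\tau'|<L-i}\psi(\tau')^2,\qquad
\omega'_j\propto\sum_{|h'|<L-j}\Pr(h'\mathsf o_{+,1})^2,\qquad \omega_0=\omega'_0=1 .
$$

Both sequences are nonincreasing. Since $\psi(\tau')=\Pr(\mathsf c_+\tau')/\Pr(\mathsf c_+)$, the bound (4) shows that they are bounded below by a positive constant and that

$$
\omega_i,\ \omega_i'=1-O(\rho^{2(L-i)}). \tag{7}
$$

To choose $g$, we use the Blaschke factor $b(\zeta)=(\zeta-r)/(1-r\zeta)$. It maps the unit disc and the unit circle bijectively to themselves. It satisfies $b(1)=1$ and $b'(1)=\kappa(r)$, and $|b'|\ge1/\kappa(r)$ on the circle. Informally, multiplication by $b$ delays a slowly varying signal by $\kappa(r)$ steps at the cost of one state. This is the source of the threshold.

**Second example: proof of (a).** We make $g$ approximate a bump lying just beyond the window.

Let $\gamma_0$ and $\gamma_1$ be tent functions that are positive exactly on $(0,1)$ and $(1,1+\delta_0)$, respectively. Put $\gamma=\gamma_1+\theta\gamma_0$ with $\theta\ge0$. Let $K$ be the symmetric integral operator on $L^2[0,1]$ with kernel $\gamma(y+y')$.

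Suppose $\phi$ is an eigenfunction whose eigenvalue has modulus $\|K\|$. Then $\phi$ is continuous, and $|\phi|$ maximizes the Rayleigh quotient, so $K|\phi|=\|K\||\phi|$. Applying this equation twice shows that if $\phi(y)\ne0$ for some $y\in(0,1)$, then $\phi$ has no zero in $(y-\delta_0,y+\delta_0)\cap(0,1]$. Thus $\phi$ has no zero in $(0,1]$. Two such eigenfunctions cannot be orthogonal. The top singular value of $K$ is therefore simple, with a unit eigenfunction $\phi$ that is positive on $(0,1]$.

For $\theta=0$ we have $\phi(0)=0$, while for $\theta>0$ we have $\phi(0)>0$. By simplicity and the eigenvalue equation, $\phi$ depends continuously on $\theta$ in the uniform norm. Fix a small $\theta>0$ such that

$$
\phi(1)>\phi(0)>0. \tag{8}
$$

For $\ell\ge1$, let $g(\ell)$ be the coefficient of $\zeta^\ell$ in

$$
F(\zeta)=\kappa(r)\sum_{j=0}^d\gamma\big(\kappa(r)j/L\big)\,b(\zeta)^j .
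$$

Since $F$ is a polynomial of degree at most $d$ in $1/(1-r\zeta)$, the sequence $g$ has the required form. The omitted constant term is $F(0)=O(1/L)$. On the unit circle, $|1-\zeta|\le|1-b(\zeta)|$. Parseval's identity, the change of variable $\zeta\mapsto b(\zeta)$, and the Lipschitz continuity of $\gamma$ now give

$$
\sum_\ell g(\ell)^2=O(L),\qquad \sum_\ell\big(g(\ell+1)-g(\ell)\big)^2=O(1/L). \tag{9}
$$

The piecewise linear functions taking the value $g(\ell)$ at $\ell/L$ are thus bounded in the Sobolev space $H^1(0,\infty)$. In particular, they are uniformly bounded and equicontinuous. For each $a>0$ we have $\log b(e^{-a/L})=-\kappa(r)a/L+O(L^{-2})$, and so

$$
L^{-1}F(e^{-a/L})\longrightarrow\int_0^\infty\gamma(y)e^{-ay}\,dy .
$$

By the Arzelà–Ascoli theorem and uniqueness of Laplace transforms,

$$
\max_{0\le\ell\le2L}|g(\ell)-\gamma(\ell/L)|\longrightarrow0. \tag{10}
$$

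Regard the entries of (6) as a step kernel on $[0,1]^2$. By (7) and (10), it converges to the kernel of $K$ in $L^2$, uniformly in $\xi$. Let $v$ be a top unit right singular vector of (6). With a suitable sign, the step function with values $\sqrt L\,v_j$ converges to $\phi$ in $L^2$. Define, for all $i\ge0$,

$$
\chi(i)=\frac1{\|K\|\sqrt L}\sum_{j<L}g(i+j)\sqrt{\omega'_j}\,v_j .
$$

Then $\max_{i\le L}|\chi(i)-\phi(i/L)|\to0$. Also $|\chi(i+1)-\chi(i)|=O(1/L)$, by (9) and Cauchy–Schwarz.

The rank-four model retains $\mathcal V^{\rm ev}$ and the odd function $u(0^i\mathsf c_{s'}\tau')=s'\chi(i)\psi(\tau')$. The shift $S_0$ preserves $\mathcal V^{\rm ev}$ and maps odd functions to odd functions. Hence

$$
MS_0u=\mu u,\qquad \mu=\frac{\sum_{i<L}\omega_i\chi(i)\chi(i+1)}{\sum_{i<L}\omega_i\chi(i)^2}.
$$

Set $\omega_L=0$. Summation by parts gives

$$
2(\mu-1)\sum_{i<L}\omega_i\chi(i)^2
=\sum_{i<L}(\omega_i-\omega_{i+1})\chi(i+1)^2-\chi(0)^2-\sum_{i<L}\omega_i\big(\chi(i+1)-\chi(i)\big)^2 .
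$$

The numbers $\omega_i-\omega_{i+1}$ form a probability distribution, which by (7) concentrates at $i/L=1$. The right side therefore tends to $\phi(1)^2-\phi(0)^2>0$. So $\mu>1$ for large $L$.

Finally, $f_\varnothing\in\mathcal V^{\rm ev}$, the shift $S_{\mathsf c_+}$ preserves $\mathcal V^{\rm ev}$, and $S_{\mathsf c_+}u=\chi(0)\psi$. Equation (3) yields

$$
\widehat{\Pr}(\mathsf o_{+,1}0^t\mathsf c_+)=f^{\rm ev}_{\mathsf o_{+,1}}(0^t\mathsf c_+)+c_1\chi(0)\mu^t ,
$$

where $c_1$ is a positive multiple of $L^{-1}\sum_{i<L}\omega_i\chi(i)g(i)$. That expression tends to $\|K\|\phi(0)>0$, and $\chi(0)\to\phi(0)>0$. For each large $L$, the predictions thus diverge as $t\to\infty$. This holds for all sufficiently small $\xi$, and $\sigma_5\to0$ as $\xi\to0$. □

**Third example: proof of (b).** Now take $g(\ell)=\ell^{d-1}r^\ell$. Its shifts span the space $\mathcal K$ of sequences $p(\ell)r^\ell$ with $\deg p<d$. The generating functions of $\mathcal K$ are

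$$
F_Q(\zeta)=\frac{Q(b(\zeta))}{1-r\zeta},\qquad \deg Q<d .
$$

A change of variable on the circle gives $\|F_Q\|_2=\|Q\|_2/\sqrt{1-r^2}$, where both norms are Euclidean norms of coefficients. We will find a subspace of $\mathcal K$, of dimension proportional to $d$, on which the first $L$ coordinates are exponentially small.

Choose $a>0$ and $0<\kappa'<\kappa(r)$ with $\kappa'(1-2a)(1+\delta_0)>\kappa(r)$. For $a'\in(0,a)$, let $j_1=\lfloor(1-2a)d\rfloor$, $j_2=\lfloor ad\rfloor$ and $j_3=\lfloor a'd\rfloor$. Consider the polynomials

$$
Q(v)=v^{j_1}\Big(\frac{1+v}2\Big)^{j_2}Y(v),\qquad \deg Y\le j_3,
$$

normalized so that $\max_{|v|\le1}|Y(v)|=1$.

In a fixed neighborhood of $1$ in the closed disc, $|b(\zeta)|\le|\zeta|^{\kappa'}$. Outside that neighborhood, $|1+b(\zeta)|/2\le1-c_0$ for some $c_0>0$. Parseval's identity on the circle of radius $y<1$ bounds the norm of the first $L$ coefficients of $F_Q$ by

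$$
y^{-L}\max_{|\zeta|=y}|F_Q(\zeta)|\le\frac{\max\{y^{\kappa'j_1-L},\ y^{-L}(1-c_0)^{j_2}\}}{1-r}.
$$

For a fixed $y$ close enough to $1$, this is at most $e^{-2c_2L}$ for some $c_2>0$ and all large $L$.

For a lower bound on the full norm, interpolate $Y$ at $j_3+1$ equally spaced points of $[1-\theta,1]$, where $\theta\in(0,1)$. Lagrange's formula shows that $|Y|\ge(\theta/4e)^{j_3}$ at one of them. Applying Cauchy–Schwarz to $Q(v)/v^{j_1}$ at that point gives

$$
\|F_Q\|_2\ge\|Q\|_2\ge d^{-1/2}(1-\theta/2)^{j_2}(\theta/4e)^{j_3}.
$$

Choose $\theta$ and then $a'$ small enough that this exceeds $e^{-c_2L}$ for large $L$.

Let $E$ have orthonormal columns spanning $\mathcal K$, and let $E_L$ be its first $L$ rows. We have shown that at least $a'd$ singular values of $E_L$ are at most $e^{-c_2L}$. The others are at most one. Write $G_\infty=EJE^\top$, where $J$ is invertible. Then $G_L=E_LJE_L^\top$, and

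$$
\prod_{i\le d}\frac{\sigma_i(G_L)}{\sigma_i(G_\infty)}=\det(E_L^\top E_L)\le e^{-2c_2a'dL}.
$$

Hence $\sigma_i(G_L)\le e^{-2c_2a'L}\sigma_i(G_\infty)$ for some $i\le d$.

Lemma 1 below, applied to $\mathcal K$ over a one-letter alphabet, gives $E_{4L}^\top E_{4L}\succeq I/2$, because $\kappa(r)d\le2L$. So $\sigma_i(G_{4L})\ge\sigma_i(G_\infty)/2$.

Take $k=i+2$ and $\xi$ small. By (6), the $(k+1)$th singular value for window $4L$ exceeds the one for window $L$ by a factor $e^{\Omega(L)}$. The latter is positive because $L\ge d$. Now apply (2) with window $4L$, and use $\sum_{j>k}\sigma_j^2\le m\sigma_{k+1}^2$ for window $L$. □

## 4 ERROR BOUND

We now show that both failures end once $L$ passes $\kappa m$. For $a\ge\kappa$, define

$$
\mathcal I(a)=2\int_\kappa^a\log\frac{y-1}{\rho\,(y+1)}\,dy .
$$

The integrand vanishes at $\kappa$ and is increasing. So $\mathcal I$ is positive for $a>\kappa$, and it grows quadratically at first and then linearly.

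**Theorem 2.** *Consider any HMM with at most $m$ states and collision radius at most $\rho<1$. Suppose that $L+2\ge\kappa m$ and*

$$
\varepsilon:=(12\kappa m)^2\exp\Big(-m\,\mathcal I\Big(\frac{L+2}{m}\Big)\Big)\le1 .
$$

*Then, for every $k\le\operatorname{rank}P_{21}$, the spectral model (1) satisfies*

$$
\sum_w\big(\widehat{\Pr}(w)-\Pr(w)\big)^2\le(1+\varepsilon)\sum_{i>k}\sigma_i^2 . \tag{11}
$$

For fixed $\rho$, a window $L\ge(1+\delta)\kappa m$ gives $\varepsilon=e^{-\Omega(m)}$. A window of length $\kappa m+O(\sqrt{m\log m})$ already suffices for $\varepsilon\le1/m$. Together with Theorem 1, this locates the threshold. Letting $L\to\infty$ recovers a bound of the kind proved by Kulesza et al. [2015] and Balle et al. [2019].

By (2), the loss in (11) is within a factor $2(L+1)$ of the loss of the best rank-$k$ model. In contrast, the third example of Kulesza et al. [2014] shows that with single observations the learner can miss an arbitrarily accurate low-rank model.

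The proof uses only the finite rank and the decay of $\Pr$. It therefore applies to $z^{|w|}\Pr(w)$ for any discount $z\in(0,1)$, with $\rho=z$, for *every* HMM. Suppose we learn from the discounted statistics and divide the predictions by $z^{|w|}$. Discounting cannot increase the singular values of $P_{21}$. Whenever $\varepsilon\le1$, Cauchy–Schwarz then gives

$$
\sum_{|w|=t}\big|\widehat{\Pr}(w)-\Pr(w)\big|\le\sqrt{2m}\,\big(\sqrt n/z\big)^t\,\sigma_{k+1}. \tag{12}
$$

For $z=1/2$, a window of $(3+o(1))m$ suffices. For $z$ small enough in terms of $m$, so does $m-1$. The bound of Kulesza et al. [2014] is $\sqrt m\,(\sqrt m/\sigma_{\min}(O))^{t+3}\sigma_{k+1}$ and assumes stationarity. Equation (12) depends on the alphabet size, but assumes nothing about $\pi$, $T$ or $O$.

The proof of Theorem 2 uses three lemmas. Call a linear space of functions on words an *$(m,\rho)$-space* if it has dimension at most $m$, is closed under every $S_x$, and each member satisfies

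$$
\limsup_{t\to\infty}\Big(\sum_{|w|=t}f(w)^2\Big)^{1/(2t)}\le\rho .
$$

The space $\mathcal V$ is an $(m,\rho)$-space. After reversing words, so is the *row space*, spanned by the functions $h\mapsto\Pr(h\tau)$.

The first lemma bounds the mean word length under the squared values of any member, however much cancellation produced that member.

**Lemma 1.** *Every $f$ in an $(m,\rho)$-space satisfies*

$$
\sum_w(|w|+1)f(w)^2\le\kappa m\,\|f\|^2 .
$$

Over one letter, this is a Bernstein-type inequality for rational functions, where the constant $m(1+\rho)/(1-\rho)$ is familiar [Zarouf, 2012]. Over several letters, one can apply single-operator estimates to the map $\Phi$ below, as Szehr et al. [2015] do for quantum channels, but $\Phi$ acts in dimension $m^2$. Uniform inequalities for general matrix products are also known [Bochi, 2003, Morris, 2016, Colbrook and Stepaniants, 2026], with dimension-dependent constants. Lemma 1 keeps the one-letter constant for every alphabet. Its proof uses the variational formula for parallel sums [Anderson and Duffin, 1969] to obtain a case of the operator Jensen inequality [Choi, 1974].

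*Proof.* Equip the space with $\|\cdot\|$, and define $\Phi(X)=\sum_xS_x^*XS_x$ on its operators. Then

$$
\langle f,\Phi^t(I)f\rangle=\sum_{|w|\ge t}f(w)^2 . \tag{13}
$$

In particular, $\Phi(I)\preceq I$. Fix $r\in(\rho,1)$. The series $X=\sum_{t\ge0}r^{-2t}\Phi^t(I)$ converges to a positive definite operator with $\Phi(X)\preceq r^2X$.

For every $c>0$, diagonalizing $X$ shows that

$$
\langle f,X(X+cI)^{-1}f\rangle=\min_{f=f'+f''}\Big\{\|f'\|^2+c^{-1}\langle f'',Xf''\rangle\Big\}.
$$

Take the decomposition of $f$ that is optimal when $X$ is replaced by $r^2X$. Use $S_xf'+S_xf''$ as a decomposition of each $S_xf$, and sum over $x$. Since $\Phi(I)\preceq I$ and $\Phi(X)\preceq r^2X$, we obtain

$$
\Phi\big(X(X+cI)^{-1}\big)\preceq r^2X(r^2X+cI)^{-1}. \tag{14}
$$

Let $\lambda_i$ be the eigenvalues of $X$, of which there are at most $m$. Define

$$
\varphi(y)=\sum_i\frac{y}{y+r\lambda_i},\qquad Y=\varphi(X).
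$$

Then $0\preceq Y\preceq mI$, and (14) gives $\Phi(Y)\preceq\varphi(r^2X)$. Every summand of $\varphi$ is increasing. Keeping only summand $i$ therefore gives

$$
\varphi(\lambda_i)-\varphi(r^2\lambda_i)\ge\frac1{1+r}-\frac r{1+r}=\frac1{\kappa(r)} .
$$

It follows that $I\preceq\kappa(r)(Y-\Phi(Y))$. Applying $\Phi^t$ and telescoping,

$$
\sum_{t\ge0}\Phi^t(I)\preceq\kappa(r)Y\preceq\kappa(r)\,mI .
$$

Use (13) and let $r\downarrow\rho$. □

The second lemma turns this bound on the mean into a bound on the tail. For a given $(m,\rho)$-space, let $\eta_t$ be the least number such that $\sum_{|w|\ge t}f(w)^2\le\eta_t\|f\|^2$ for all its members.

**Lemma 2.** *If $t+1\ge\kappa m$, then $\eta_t\le\exp(-m\,\mathcal I((t+1)/m))$. Moreover, $\sum_{t\ge0}\sqrt{\eta_t}\le8\kappa m$.*

*Proof.* Let $f\ne0$ and $Z(u)=\sum_we^{2u(|w|+1)}f(w)^2$, for $0\le u<\log(1/\rho)$. Multiplication by $e^{u|w|}$ turns an $(m,\rho)$-space into an $(m,\rho e^u)$-space. Lemma 1 therefore gives $Z'(u)\le2m\,\kappa(\rho e^u)Z(u)$. With $a=(t+1)/m$,

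$$
\sum_{|w|\ge t}f(w)^2\le e^{-2u(t+1)}Z(u)\le\exp\Big(-2m\int_0^u\big(a-\kappa(\rho e^v)\big)\,dv\Big)\|f\|^2 .
$$

Choose $u$ so that $\kappa(\rho e^u)=a$. Substituting $y=\kappa(\rho e^v)$ and integrating by parts shows that the integral equals $\mathcal I(a)/2$.

For the second claim, Lemma 1 also gives $\eta_t\le\kappa m/(t+1)$. So $\eta_{t_0}\le1/4$ for $t_0=\lfloor4\kappa m\rfloor$. The sequence $\eta_t$ is nonincreasing and at most one. Applying its definition to each $S_wf$ with $|w|=s$ gives $\eta_{s+t}\le\eta_s\eta_t$. Hence $\sum_t\sqrt{\eta_t}\le t_0\sum_{j\ge0}2^{-j}\le8\kappa m$. □

From here on, assume the conditions of Theorem 2 and put

$$
\eta=\frac{\varepsilon}{(12\kappa m)^2}\le\frac1{144}.
$$

By Lemma 2, every $f$ in $\mathcal V$ or in the row space satisfies

$$
\|f\|_L^2\ge(1-\eta)\|f\|^2 . \tag{15}
$$

In particular, $\|\cdot\|_L$ is a norm on $\mathcal V$, and (3) applies. The third lemma shows that a projection fitted to short histories also works for all longer ones.

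**Lemma 3.** *Let $R=\sum_h\|(I-M)f_h\|_L^2$, summed over all finite histories. Then $R\le(1-\eta)^{-1}\sum_{i>k}\sigma_i^2$.*

*Proof.* Let $v_1,v_2,\dots$ be a basis of $\ker M$ that is orthonormal for $\|\cdot\|_L$. Each function $h\mapsto\langle v_j,f_h\rangle_L$ belongs to the row space. By (15),

$$
(1-\eta)R\le\sum_j\sum_{|h|\le L}\langle v_j,f_h\rangle_L^2=\|(I-UU^\top)P_{21}\|_F^2=\sum_{i>k}\sigma_i^2 . \qquad\square
$$

It remains to exclude the instability seen in Theorem 1(a). With a finite window, each shift can bring in a little energy from outside the window. We show that the energy removed by the projections compensates for it.

*Proof of Theorem 2.* For $w=x_1\cdots x_t$, define

$$
e_w=MS_{x_t}\cdots MS_{x_1}Mf_\varnothing-f_w,\qquad r_w=(I-M)f_w,\qquad q_{wx}=(I-M)S_xe_w,
$$

and set $q_\varnothing=0$. By (3), $e_w(\varnothing)=\widehat{\Pr}(w)-\Pr(w)$. We have $e_\varnothing=-r_\varnothing$ and

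$$
e_{wx}=MS_xe_w-r_{wx}=S_xe_w-(q_{wx}+r_{wx}). \tag{16}
$$

The first expression in (16) is an orthogonal decomposition, so

$$
\|e_{wx}\|_L^2=\|S_xe_w\|_L^2-\|q_{wx}\|_L^2+\|r_{wx}\|_L^2 .
$$

Shifting removes the empty word from the window and brings in the words of length $L+1$. By (15),

$$
\sum_x\|S_xe_w\|_L^2\le\|e_w\|_L^2-e_w(\varnothing)^2+\eta\|e_w\|^2 .
$$

Sum these relations over $|w|\le t$. The terms $\|e_w\|_L^2$ telescope. Writing $Q_t=\sum_{|w|\le t}\|q_w\|_L^2$, we obtain

$$
\sum_{|w|\le t}e_w(\varnothing)^2+Q_t\le R+\eta\sum_{|w|\le t}\|e_w\|^2 . \tag{17}
$$

Unrolling the second expression in (16) gives

$$
e_w=-\sum_{w=w'w''}S_{w''}(q_{w'}+r_{w'}).
$$

Since $\sum_{|w''|=j}\|S_{w''}f\|^2\le\eta_j\|f\|^2$ on $\mathcal V$, Minkowski's inequality yields

$$
\Big(\sum_{|w|=s}\|e_w\|^2\Big)^{1/2}\le\sum_{j=0}^s\sqrt{\eta_j}\,\Big(\sum_{|w'|=s-j}\|q_{w'}+r_{w'}\|^2\Big)^{1/2}.
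$$

Young's convolution inequality, Lemma 2 and (15) now give

$$
\sum_{|w|\le t}\|e_w\|^2\le(8\kappa m)^2\sum_{|w|\le t}\|q_w+r_w\|^2\le\frac{128\kappa^2m^2}{1-\eta}\,(Q_t+R).
$$

Put $\varepsilon'=128\kappa^2m^2\eta/(1-\eta)$, which is at most $0.9\,\varepsilon<1$. Substituting in (17),

$$
\sum_{|w|\le t}e_w(\varnothing)^2+(1-\varepsilon')Q_t\le(1+\varepsilon')R .
$$

Drop the nonnegative second term, let $t\to\infty$, and apply Lemma 3. Since $\eta\le\varepsilon/144$, we have $(1+\varepsilon')/(1-\eta)\le1+\varepsilon$. This proves (11). □

## 5 DISCUSSION

A window of length $m-1$ determines an $m$-state process exactly, because every state direction leaves some trace in it. Truncation also requires the window to measure those directions at about their true size. A direction can keep nearly all of its weight as far as $m\coth(H_2/4)$ steps away, but essentially no farther. Between the two lengths, full-rank learning is exact while low-rank learning can diverge.

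The results give a qualified yes to the closing question of Kulesza et al. [2014]. Grouping observations removes the need for a well-conditioned $O$, and also the need for stationarity, provided the shorter words are kept and the window passes the threshold. Discounting shortens the required window, at the price of a weaker guarantee on long sequences.

These are worst-case statements about exact statistics. The matrices have about $n^L$ rows, and particular HMMs may need far shorter windows. The gap in Theorem 1(b) is relative, since both quantities there are small. Our $L_1$ bound also remains exponential in the sequence length.

Two questions remain open. The first is the width of the transition: we have not determined whether the extra $O(\sqrt{m\log m})$ observations can be reduced. The second is whether the same threshold governs learning from samples, where the dimension-free concentration bounds of Denis et al. [2016] suggest that long windows need not be statistically expensive.
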